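# A NOTE ON THE DISAGREEMENT COEFFICIENT AS A TRACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We bound the limiting disagreement coefficient of a smooth $m$-parameter hypothesis class by $2m$, by taking the trace of one matrix. This gives a simpler proof of the theorem of [Mah11], with the best possible constant.

For the smooth learning problems of Theorem 4 in [Fri09], with $m\ge 2$ parameters, Friedman bounded the limiting disagreement coefficient $\theta$ by $2m^{3/2}$. Mahalanabis [Mah11] lowered this to $2\sqrt{\frac{\pi}{2(1-1/m)}}\,m$, using John's ellipsoid theorem and an estimate for an average over the sphere. We obtain $\theta\le 2m$ from the following proposition, which contains Proposition 1 of [Mah11] and needs no convexity, symmetry or compactness.

The inequality itself is classical: for a symmetric convex body, it says that the identity of an $m$-dimensional normed space has $1$-summing norm at most $m$ (see [GG71], and [AG25, Lav26] for refinements). The device we use, comparing trace and rank through eigenvalues, is that of Fan and Hoffman's bound $\operatorname{rank}A\ge\sum_i |a_{ii}|/\sum_j|a_{ij}|$ [FH54], and is related to trace duality for summing norms. Our contribution is to observe that this device replaces all the geometry in the bound on $\theta$.

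**Proposition 1.** *For every family $V$ of vectors in $\mathbb{R}^m$ and every nonempty set $K\subseteq\mathbb{R}^m$,*

$$\sum_{v\in V}\ \sup_{h\in K}|v^t h|\;\le\; m\ \sup_{h\in K}\ \sum_{v\in V}|v^t h|. \tag{1}$$

As in [Mah11], the link with learning is the linearisation in the proof of Theorem 4 of [Fri09]. It gives a finite measure $\mu$ on the decision boundary and a bounded family of vectors $a_x\in\mathbb{R}^m$ such that $\hat d(h)=\int|a_x^th|\,d\mu$ is a norm and

$$\theta\;=\;2\int\sup_{h\in K}|a_x^th|\,d\mu,\qquad K=\{h:\hat d(h)\le1\}. \tag{2}$$

Remark 4 recalls the definitions and the derivation. Now (1) holds for integrals as well as sums. If $a_x$ takes finitely many values $b_i$ on sets $E_i$, apply it to the vectors $\mu(E_i)b_i$. The general case follows because, $K$ being bounded, both sides are continuous in $a\in L^1(\mu)$. Hence $\theta\le 2m\sup_{h\in K}\hat d(h)=2m$.

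**Proof:**
(Proposition 1) Let $D$ be the supremum on the right of (1). It suffices to show that $\sum_{i=1}^n|v_i^th_i|\le mD$ for every finite subfamily $v_1,\dots,v_n$ of $V$ and all $h_1,\dots,h_n\in K$. Changing the signs of the $v_i$, we may assume that $v_i^th_i\ge0$.

The matrix $M=(v_i^th_j)_{i,j\le n}$ is a product of an $n\times m$ and an $m\times n$ matrix, so it has at most $m$ nonzero complex eigenvalues, counted with multiplicity. Each column of $M$ has $\ell_1$ norm at most $D$, so $Mz=\lambda z$ implies $|\lambda|\,\|z\|_1\le D\,\|z\|_1$. Thus every eigenvalue has modulus at most $D$. Since the trace is the sum of the eigenvalues,

$$\sum_{i=1}^n v_i^th_i\;=\;\operatorname{tr}M\;\le\;mD.\qquad∎$$

**Remark 2.** Both constants are sharp. Equality holds in (1) when $V$ and $K$ are the standard basis. For $\theta$, take the uniform distribution on $[0,m+1]$ and the classifiers $\operatorname{sign}\prod_{i=1}^m(x-i-w_i)$ with $|w_i|<1/2$ and target $w=0$. The distance from $w$ to the target is $\|w\|_1/(m+1)$. For small $r$, the ball of radius $r$ therefore has a disagreement region made of $m$ intervals, each of probability $2r$, and $\theta=2m$.

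**Remark 3.** The arguments of [Fri09, Mah11] first solve an extremal problem to put $K$ in a good position. So does the usual short proof of the sharp inequality. It obtains an Auerbach basis by maximising a determinant over $K^m$, bounds the coordinates of points of $K$ by Cramer's rule, and then sums over the basis. The proof above has no such stage. The points $h_j$ are arbitrary, and the quantities in (1) are read directly from the diagonal, the columns and the rank of the table of inner products.

**Remark 4.** For completeness we derive (2) under explicit smoothness conditions. This step is Friedman's and is common to all the bounds on $\theta$ above.

Let the classifiers be $\operatorname{sign}f(x,w)$, where $f$ is $C^1$, $x\in\mathbb{R}^k$, and $w$ ranges over an open subset of $\mathbb{R}^m$ containing the target $0$. Put $g(x)=f(x,0)$ and $a_x=\nabla_wf(x,0)$. Let $d(w)$ be the probability, under the instance distribution $P$, that $w$ disagrees with the target. Let $\Delta_r$ be the set of $x$ at which some $w$ with $d(w)\le r$ disagrees with the target. Then $\theta=\lim_{r\to0}P(\Delta_r)/r$. Assume the following.

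- $P$ has a bounded density $p$ that vanishes outside a compact set $X$.
- On $\Gamma=\{x\in X:g(x)=0\}$, with surface measure $\sigma$, the gradient $\nabla g$ never vanishes and $\sigma$-almost every point is a continuity point of $p$.
- With $d\mu=p\,d\sigma/\|\nabla g\|$, the function $\hat d$ is a norm, and $d(w)\to0$ forces $w\to0$.

Use $g$ as a local coordinate near $\Gamma$ and rescale it by $r$. For continuous $\alpha,\beta$, dominated convergence gives

$$\lim_{r\to0}\frac1r\,P\big(r\alpha(x)\le g(x)\le r\beta(x)\big)\;=\;\int_\Gamma(\beta-\alpha)_+\,d\mu. \tag{3}$$

By monotonicity, uniform errors of size $o(r)$ in the two endpoints do not change this limit.

Uniformly on $X$ we have $f(x,w)=g(x)+a_x^tw+o(\|w\|)$. Suppose that $r=\|w\|\to0$ and $w/r\to u$. Up to such endpoint errors, $w$ disagrees with the target exactly where $g(x)$ lies between $0$ and $-r\,a_x^tu$. So (3) gives $d(w)/r\to\hat d(u)$, and compactness of the unit sphere yields $d(w)=\hat d(w)+o(\|w\|)$.

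By the last assumption, $\{d\le r\}$ then lies between $(1-o(1))rK$ and $(1+o(1))rK$. Hence $\Delta_r\cap X$ is, again up to endpoint errors $o(r)$, the part of $X$ where $|g(x)|\le r\sup_{h\in K}|a_x^th|$. Applying (3) to this set gives (2).
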